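\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}\newcommand{\m}{\mathfrak m}
\newcommand{\bt}{\mathbf t}\newcommand{\be}{\mathbf e}

\title{Learning Wave Geometry up to a Warp from One Unlabeled Measurement:\\ A Threshold at $n^{3/2}$ Poisson Scatterers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the geometry of a wave-based imaging operator can be learned without ground truth. The operator is an unknown smooth Fourier integral operator on the torus with a global phase function, or a sum of such operators with separated branches. It acts on an unknown Poisson cloud of about $M\ge n$ scatterers, and we see about $n$ noisy Fourier coefficients of the result. If $M\le n^{3/2-\epsilon}$, one measurement determines the maps that route wave packets, up to one warp per branch, to nearly a wavelength. The algorithm runs in polynomial time and needs no initial guess. For point scatterers and $K$ measurements it recovers each branch, up to a warp and a multiplier, with relative error $n^{\epsilon}M/\sqrt{Kn^3}$, provided that this is polynomially small. Lower bounds for scatterers on a pixel grid match the threshold and the rate up to $n^\epsilon$. As an application, one short-time snapshot of a wave from unknown Poisson point sources determines a smooth wave speed.
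\end{abstract}

\section{Introduction}

A wave packet emitted by a scatterer arrives at a place that depends on its orientation. Each directional channel of a recording is therefore a differently warped view of the same scene. If the warps are undone correctly, bright spots line up across channels. If they are undone incorrectly, the channels disagree. This suggests that a recording contains the information needed to focus it.

We consider measurements
\[
u=A_\sigma v+\text{errors},
\]
where the image $v$ and the background $\sigma$ are both unknown, and $A_\sigma$ is a Fourier integral operator (FIO). Its kernel in the frequency domain is $a(x,\xi)e^{iS(x,\xi)}$, and the warp of the channel with orientation $\xi$ is the routing map $x\mapsto\nabla_\xi S(x,\xi)$.

Kothari, de Hoop and Dokmani\'c \cite{KHD} learn these maps in two stages. The first matches unpaired distributions of images. They observe that it synchronizes the warps but does not by itself give the correct image. The second stage uses labeled pairs $(u,v)$. In seismology or ultrasound such pairs rarely exist, and there may be only one recording of a given medium. We ask how much of the geometry the recordings alone determine, how many are needed, and whether it can be computed without cycle skipping.

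\subsection{Our results}

We answer these questions for smooth periodic FIOs with global phase functions and separated branches, and for Poisson images (Section \ref{sec:model}). Let $\lambda$ be the frequency, $n=\lambda^d$ the order of the number of resolution cells, $M\geq n$ the order of the number of scatterers, and $K$ the number of independent recordings. Both $M$ and $K$ are at most polynomial in $n$. The problem is governed by
\begin{equation}\label{eq:delta}
\delta=\frac{M}{\sqrt{Kn^3}} .
\end{equation}
\begin{itemize}
\item If $\delta$ is polynomially small, the routing maps of each branch are recovered up to a common warp, with error $\lambda^{\epsilon-1}$, in polynomial time (Theorem \ref{thm:geom}). The scatterers may have random radiation patterns of unknown law.
\item If in addition they are point scatterers, the kernel of each branch is recovered up to a warp and a multiplier, with error $\lambda^\epsilon\delta$. The bound also holds in operator norm, so it applies to every test image (Theorem \ref{thm:kernel}).
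\item On a pixel grid, no estimator has kernel error below $c\delta$. When $\delta$ exceeds a constant, the routing error is of order one (Theorem \ref{thm:lower}).
\item For reverse time continuation over a short fixed time, with point sources and $\delta$ polynomially small, the physics removes the remaining warp and the wave speed is determined (Corollary \ref{cor:speed}).
\end{itemize}
Thus one recording suffices for up to nearly $\sqrt n$ scatterers \emph{per resolution cell}, a regime in which the field is locally close to Gaussian speckle. Across $M=n^{3/2}$ the minimax routing error jumps from below a wavelength to order one. Our estimator is a moment method. We make no claim about the adversarial training in \cite{KHD}.

\subsection{Relation to prior work}

Existing rates for learning double fibration transforms \cite{Rod} and pseudodifferential operators \cite{CS} use labeled pairs. The closest unlabeled methods treat the operator as an unstructured matrix and learn it by dictionary learning \cite{MNPT} or source separation \cite{BP}. They allow much rougher media than we do, but they use many recordings. Unstructured independent component analysis needs at least of order $n$ of them \cite{AY}.

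One recording is known to suffice for a convolution. The use of fourth-order statistics for this purpose goes back to Wiggins \cite{Wig} and Lii and Rosenblatt \cite{LR}. Those arguments rest on translation invariance, which an FIO lacks. We also borrow several practical ideas: focusing by sharpness \cite{MB}, registering subaperture images \cite{CD}, backpropagating local correlations \cite{BPT}, and continuation from low frequencies \cite{Bunks} or envelopes \cite{Wu}. To our knowledge, none of them had a guarantee for an unknown FIO and one unlabeled recording.

Unknown point sources determine a metric or a wave speed when their arrivals can be told apart \cite{HILS,ISTU}. So does a white noise source observed for an infinite time \cite{HLOS}. In our setting the sources are unresolved, and the wave is seen at one instant.

\section{Imaging random scatterers with Fourier integral operators}\label{sec:model}

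Let $d\ge2$ and $\T=\R^d/2\pi\Z^d$. Fix a bounded open set $\Theta\subset\R^d$ with $0\notin\overline\Theta$, and a closed ball or annulus $\Theta_0\subset\Theta$. We observe the frequencies $\xi=\lambda\theta$ with $\theta\in\Theta_\lambda=\Theta\cap\lambda^{-1}\Z^d$, and we put $n=\lambda^d$. All functions may depend on $\lambda$. ``Bounded'' and ``bounded below'' refer to known positive constants independent of $\lambda$. The constants $c,C$ may depend on these and on $\epsilon$.

\subsection{Geometry: routing maps}

\begin{assumption}\label{as:geom}
There are $\ell$ real phases $S_l(x,\theta)$, where $\ell$ is fixed. Each $S_l-x\cdot\theta$ is periodic in $x$ and has bounded derivatives of every order. Both $|\nabla_xS_l|$ and $|\det\partial_x\partial_\theta S_l|$ are bounded below, so that $T^l_\theta(x)=\nabla_\theta S_l(x,\theta)$ is a diffeomorphism. Put $Q_l(p,\theta)=(\partial_\theta^2S_l)((T^l_\theta)^{-1}p,\theta)$. For $l\ne l'$, both
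\[
\operatorname{dist}\big(T^l_\theta(x)-T^{l'}_\theta(x),\,2\pi\Z^d\big)\quad\text{and}\quad\|Q_l(p,\theta)-Q_{l'}(p,\theta)\|
\]
are bounded below.
\end{assumption}

The last condition is empty for a single FIO. For several, it says that one scatterer has distinct arrivals in distinct branches, and that tangent wavefronts from distinct branches have distinct curvatures. The phases need not be close to any known phase.

\subsection{Images: Poisson scatterers}

\begin{assumption}\label{as:image}
We observe $K$ independent copies of
\[
Y(\theta)=M^{-1/2}\sum_j\sum_{l=1}^\ell b^j_l(x_j,\theta)\,e^{i\lambda S_l(x_j,\theta)}+W(\theta),\qquad\theta\in\Theta_\lambda .
\]
The $x_j$ form a Poisson process on $\T$ with intensity $M\rho(x)\m(dx)$. The unknown function $\rho$ is bounded below and has bounded derivatives of every order. The measure $\m$ is the uniform probability on $\T$, or on a pixel grid $(2\pi/N)\Z^d$ with $N\ge8\lambda\max_l\sup|\nabla_xS_l|$.

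The radiation patterns $b^j=(b^j_l)_l$ are i.i.d.\ random functions on $\T\times\Theta$, independent of the points. Each $\E\|b\|_{C^m}^q$ is bounded, and $\E|b_l(x,\theta)|^4$ is bounded below. The noise values $W(\theta)$ are independent of each other and of the rest, with mean zero and bounded moments of every order. The number $M$ is known, $n\le M\le\lambda^C$, and $K\le\lambda^C$.
\end{assumption}

We write $\mu=M/n$, so that $\delta=\mu/\sqrt{Kn}$. The laws of $b$ and $W$ are unknown.

We speak of \emph{point scatterers} if $b_l^j=\gamma_ja_l(x,\theta)$. Here the $\gamma_j$ are i.i.d.\ with bounded moments and $\E|\gamma|^4$ bounded below. The $a_l>0$ are unknown deterministic functions, bounded below and with bounded derivatives. The phase of the symbol is included in $S_l$.

\subsection{What can be identified}

For continuous $\m$, composing all phases with one diffeomorphism of $x$ leaves the law of $Y$ unchanged, provided that we transport $\rho$ and $b$ with it. For circularly symmetric $\gamma$, so does adding a periodic function of $x$ to all phases. We therefore fix a grid point $\theta_*\in\Theta_0$ and label a scatterer by its arrival $p=T^l_{\theta_*}(x)$. Our targets are
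\begin{align*}
\Phi_l(p,\theta)&=S_l(x,\theta)-S_l(x,\theta_*),\\
R_l(p,\theta)&=\nabla_\theta\Phi_l(p,\theta)=T^l_\theta\circ(T^l_{\theta_*})^{-1}(p),\\
\Lambda_l(p,\theta)&=\log\frac{a_l(x,\theta)}{a_l(x,\theta_*)}+i\lambda\Phi_l(p,\theta).
\end{align*}
The last is defined for point scatterers. Let $\tilde A_l:L^2(\T)\to\ell^2(\Theta_0\cap\Theta_\lambda)$ have kernel $e^{\Lambda_l}$. The operator with kernel $a_le^{i\lambda S_l}$ is $\tilde A_l$ composed with one warp and one pointwise multiplier of the image.

\section{Synchronizing the channels without labels}\label{sec:method}

We estimate the phases on small patches of phase space and then chain the patches together.

\subsection{Local polynomial phases}

Let $\eta>0$ be small in terms of $d$ and $\epsilon$, and put
\[
r=\lambda^{-\eta},\qquad\omega=\lambda r^2 .
\]
Fix an integer $\kappa$ such that $\lambda^{d+2}r^\kappa\le\delta$ for all admissible $M,K$. A \emph{patch} is a pair $(p_0,\theta_0)$, where $p_0$ belongs to an $r$-net of $\T$ and $\theta_0$ to an $r$-net of $\Theta_0$ containing $\theta_*$. There are $O(r^{-2d})$ patches. On a patch, write $\theta=\theta_0+ry$ and $X_l(z)=(T^l_{\theta_0})^{-1}(p_0+rz)$, and define
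\[
\varphi_l(z,y)=r^{-2}\big[S_l(X_l(z),\theta_0+ry)-S_l(X_l(z),\theta_0)-rp_0\cdot y\big].
\]
Then $\varphi_l(z,0)=0$, $\nabla_y\varphi_l(z,0)=z$, and derivatives of order $j\ge2$ are $O(r^{j-2})$. Hence the Taylor polynomial $\varphi_l^\sharp$ of degree $\kappa$ belongs to the box $\mathcal P$ of polynomials
\[
\varphi(z,y)=z\cdot y+\sum_{|\beta|\ge2,\ |\alpha|+|\beta|\le\kappa}\varphi_{\alpha\beta}z^\alpha y^\beta,\qquad|\varphi_{\alpha\beta}|\le Cr^{|\alpha|+|\beta|-2}.
\]
For polynomials, $\|\cdot\|$ is the largest absolute coefficient. On bounded sets, $\varphi_l^\sharp=z\cdot y+\frac12y\cdot Q_l(p_0,\theta_0)y+O(r)$. In particular, different branches are at distance at least $c$.

\subsection{Scoring a candidate}

Fix nonzero smooth functions $w,g\ge0$ supported in the unit ball. Given a candidate $\varphi\in\mathcal P$ and a width $\tau\le1$, put $L=\omega\tau$. The image formed from the channel with center $\nu$ is
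\begin{equation}\label{eq:channel}
I_\nu(z)=(L/r)^{-d}\sum_\theta w\Big(\frac{y-\nu}\tau\Big)e^{-i\lambda rp_0\cdot y-i\omega\varphi(z,y)}\,Y(\theta).
\end{equation}
Let $\tau\le1/8$ be dyadic and let $\be_1$ be the first coordinate vector. Let $\mathcal Y_1$ and $\mathcal Y_2$ be the points of $8\tau\Z^d$ in $[0,1)^d$ and in $2\be_1+[0,1)^d$. Define
\begin{equation}\label{eq:score}
J_i=\frac1{|\mathcal Y_i|}\sum_{\nu\in\mathcal Y_i}I_{\nu+4\tau\be_1}\overline{I_\nu},\qquad
Z(\varphi)=M(L/r)^d\int g\,J_1\overline{J_2}\,dz,
\end{equation}
and average $Z$ over the $K$ recordings.

The product of two neighboring channels oscillates at their difference frequency, which is of order $L$ in the variable $z$. We can choose $L$ far below the recorded band. The four channels in any term of $Z$ are disjoint, so Gaussian speckle and noise contribute almost nothing to its mean.

\subsection{Continuation in the difference frequency}

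We start at a level $L_0\asymp(1+\mu^2/K)^{1/d}r^{-4}$ and double $L$ until $\tau=1/8$. If $\delta\le\lambda^{-2\epsilon}$ and $\eta$ is small, then $L_0\le\omega/8$, because $\mu^2/K=\delta^2n$. Let $\mathcal P_L$ consist of the members of $\mathcal P$ whose free coefficients are multiples of $c_1/L$.

\begin{proposition}\label{prop:score}
Let Assumptions \ref{as:geom} and \ref{as:image} hold, with $\delta\le\lambda^{-2\epsilon}$ and $\lambda$ large. There are constants $c_1,c_2,C_1$ such that, with probability at least $1-\lambda^{-2}$, the following hold for all patches, all levels and all $\varphi\in\mathcal P_L$:
\begin{enumerate}
\item[(a)] if $L\|\varphi-\varphi_l^\sharp\|\le c_1$ for some $l$, then $\operatorname{Re}Z(\varphi)\ge c_2$;
\item[(b)] if $\operatorname{Re}Z(\varphi)\ge c_2$, then $L\|\varphi-\varphi_l^\sharp\|\le C_1$ for some $l$.
\end{enumerate}
\end{proposition}

Part (b) rules out cycle skipping. The algorithm scores all of $\mathcal P_{L_0}$ and keeps the candidates with $\operatorname{Re}Z\ge c_2$. At level $2L$ it scores only the candidates within $2c_1/L$ of one kept at level $L$.

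\subsection{Guarantees}

Errors are supremum norms over $p\in\R^d$ and $\theta\in\Theta_0$, up to one permutation of the branches. We count arithmetic operations and evaluations of fixed smooth functions at unit cost.

\begin{theorem}\label{thm:geom}
Fix $0<\epsilon<1$. Let Assumptions \ref{as:geom} and \ref{as:image} hold, with $\delta\le\lambda^{-2\epsilon}$ and $\lambda$ large. There is an algorithm using at most $Kn^{2+\epsilon}(1+\mu^2/K)^C$ operations whose output satisfies, with probability at least $1-\lambda^{-1}$,
\[
\|\hat R_l-R_l\|_\infty+\|\hat\Phi_l-\Phi_l\|_\infty\le\lambda^{\epsilon-1}\qquad\text{for all }l.
\]
\end{theorem}

The exponent $-1$ is the best possible here, since an unknown radiation pattern can absorb the change from $S$ to $S+|\theta|/\lambda$. Point scatterers allow more.

\begin{theorem}\label{thm:kernel}
Suppose in addition that the scatterers are point scatterers. With the same bounds on operations and probability, one can achieve
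\[
\lambda\|\hat R_l-R_l\|_\infty+\|\hat\Lambda_l-\Lambda_l\|_\infty\le\lambda^\epsilon\delta\qquad\text{for all }l.
\]
On the same event, smoothing $\hat\Lambda_l$ in $p$ gives an operator $\hat A_l$ with $\|\hat A_l-\tilde A_l\|_{L^2\to\ell^2}\le\lambda^\epsilon\delta$.
\end{theorem}

The lower bound needs only a half-wave propagator with unknown constant speed.

\begin{theorem}\label{thm:lower}
Let $\ell=1$, $a=\rho=1$ and $S=x\cdot\theta+s|\theta|$ with $s\in[0,1]$. Let $\gamma_j$ and $W(\theta)$ be standard complex Gaussians, and let $\m$ be uniform on an admissible pixel grid with $N\asymp\lambda$. There are constants $c,C$ such that, for large $\lambda$ and every estimator, some $s$ gives, with probability at least $1/3$,
\[
\|\hat R-R\|_\infty\ge\begin{cases}c\,\delta/\lambda,&\delta\le C,\\ c,&\delta>C.\end{cases}
\]
The same statement holds for $\lambda^{-1}\|\hat\Lambda-\Lambda\|_\infty$.
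\end{theorem}

The proofs are in Appendices \ref{app:tools}--\ref{app:lower}.

\section{Reverse time continuation}\label{sec:rtc}

Consider the first problem in \cite{KHD}. A wave solves
\[
\partial_t^2u=\sigma(x)^2\Delta u\ \text{ on }\T,\qquad u(0)=M^{-1/2}\sum_j\gamma_j\delta_{x_j},\qquad\partial_tu(0)=0 .
\]
We observe $Y(\theta)=\int u(t,x)e^{i\lambda\theta\cdot x}dx+W(\theta)$ at one known time $t$. Let $\mathcal C$ be a class of speeds with a fixed positive lower bound and a fixed bound on each derivative. Let $\Theta_0$ be an annulus centered at the origin.

\begin{corollary}\label{cor:speed}
There is $t_0>0$, depending on $\mathcal C$ and $\Theta$, with the following property. Fix $0<t\le t_0$ and $0<\epsilon<1$. Let the sources and noise satisfy Assumption \ref{as:image} for point scatterers, with $\delta\le\lambda^{-2\epsilon}$ and $\lambda$ large. There is an estimator such that, for every $\sigma\in\mathcal C$, with probability at least $1-\lambda^{-1}$,
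\[
\|\hat\sigma-\sigma\|_\infty\le\lambda^{\epsilon-1}(\delta+\lambda^{-1}).
\]
\end{corollary}

The time $t$ does not shrink with $\lambda$, so the wave travels of order $\lambda$ wavelengths. The proof (Appendix \ref{app:speed}) shows that the maps $R_l$ describe the geodesic balls of radius $t$ without their centers, and that these balls determine $\sigma$. We claim no running time for this last step.

\section{Conclusion and future work}

For smooth FIOs and Poisson images, labels are not needed to synchronize the routing maps, and one recording is enough below $n^{3/2}$ scatterers. What unlabeled data leave undetermined in a single FIO is one warp and one multiplier. This is consistent with the behavior of the first training stage in \cite{KHD}.

Our constants are large, and we have not implemented the algorithm. We have not treated phases of finite smoothness, merging branches, or images with long edges. It would also be useful to know whether gradient training of a routing network on the score \eqref{eq:score} inherits the guarantee of Proposition \ref{prop:score}.

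\appendix

\section{Quartic statistics on a patch}\label{app:tools}

A quantity is \emph{negligible} if it is $O(\lambda^{-m})$ for every $m$. We write $B=1+\|b\|_{C^m}$, with $m$ as large as the estimate at hand requires. All moments of $B$ are bounded. Negligible errors for a single scatterer may carry a power of $B$.

We use three standard facts, for amplitudes $f$ supported in a fixed bounded set or periodic.
\begin{enumerate}
\item[(F1)] Let $\psi$ be real, with derivatives of orders two and higher bounded by $O(\Omega)$. If $|\nabla\psi|\ge c\Omega$ on the support of $f$, then $|\int fe^{i\psi}|\le C_m\Omega^{-m}\|f\|_{C^m}$. If instead $|\nabla\psi|\le\pi\Omega$ and $m>d$, the same quantity bounds the error of the Riemann sum with mesh $1/\Omega$, by Poisson summation.
\item[(F2)] If $P$ is a real polynomial of degree at most $\kappa$ and $f$ is supported in the unit ball, then $|\int fe^{iP}|\le C\|f\|_{C^1}\|P-P(0)\|^{-1/\kappa}$ \cite{SW}.
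\item[(F3)] On a fixed cube, $\int|P|^{-1/(2\kappa)}\le C\|P\|^{-1/(2\kappa)}$ for every polynomial of degree at most $\kappa$. This follows from the bound $|\{|P|\le s\|P\|\}|\le Cs^{1/\kappa}$ \cite{CW}.
\end{enumerate}

\paragraph{Localization.} Fix a patch. Throughout, $z$ and $y$ are bounded and $r^{-1}\le L\le\omega$. Branch $l$ of a scatterer at $x$ contributes to \eqref{eq:channel} a sum whose phase has $\theta$-gradient $\lambda(T^l_{\theta_0}(x)-p_0+O(r))$. In the variable $h=(y-\nu)/\tau$ this is a Riemann sum with mesh $r/L\le\lambda^{-\eta}$.

Let $\chi$ be a smooth periodic cutoff, equal to one within $c_0/2$ of $2\pi\Z^d$ and to zero beyond $c_0$. By Poisson summation and (F1), the contribution is negligible unless $\chi(T^l_{\theta_0}(x)-p_0)=1$. We may therefore multiply $b_l$ by this cutoff. Since $M\le\lambda^C$, our statistics change by an amount that is negligible in every $L^q$.

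For small fixed $c_0$, Assumption \ref{as:geom} makes the $\ell$ cutoffs disjointly supported. Let $k(x,\theta)=\sum_lb_le^{i\lambda S_l}$ denote the kernel after this cutoff, regarded as a vector indexed by the grid points of the patch. At each $x$ at most one branch is present.

By (F1), the response of \eqref{eq:channel} to $k(X_l(z'),\cdot)$ is
\begin{equation}\label{eq:response}
f_\nu(z,z')=\int w(h)\,b_l\big(X_l(z'),\theta_0+r(\nu+\tau h)\big)\,e^{i\omega E(\nu+\tau h)}dh,\qquad E(y)=\varphi_l(z',y)-\varphi(z,y).
\end{equation}
This holds up to a negligible error and a unimodular factor. The factor does not depend on the window, so it cancels in all our products. Since $\nabla E=z'+O(1)$, the response is negligible for $|z'|\ge C_2$.

For $|z'|\le C_2$ we replace $\varphi_l$ by $\varphi_l^\sharp$ in $E$. This changes $f_\nu$ by $O(B\lambda r^\kappa)$, and it changes each mean computed below by $O(\lambda^{d+1}r^\kappa)=O(\delta/\lambda)$.

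\begin{lemma}\label{lem:bessel}
For $\theta,\theta'$ in the patch,
\begin{equation}\label{eq:gram}
\Big|\int k(x,\theta)\overline{k(x,\theta')}\rho\,d\m\Big|\le C_mB^2(1+\lambda|\theta-\theta'|)^{-m}.
\end{equation}
For every vector $\mathbf u$, every $\varphi\in\mathcal P$ and every $G$ supported in the unit ball,
\begin{align}
\int\Big|\sum_\theta\mathbf u(\theta)k(x,\theta)\Big|^2\rho\,d\m&\le CB^2\|\mathbf u\|_2^2,\label{eq:bessel1}\\
\sum_\theta\Big|\int G(z)e^{-i\omega\varphi(z,y)}dz\Big|^2&\le Cr^{-d}\|G\|_2^2 .\label{eq:bessel2}
\end{align}
\end{lemma}

\begin{proof}
By (F1) and the condition on $N$, integrals of products of at most four kernels against a pixel measure agree with the Lebesgue integrals up to negligible errors. The phase in \eqref{eq:gram} has gradient at least $c\lambda|\theta-\theta'|$, and its higher derivatives are $O(\lambda|\theta-\theta'|)$. So (F1) gives \eqref{eq:gram}, and Schur's test gives \eqref{eq:bessel1}.

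For \eqref{eq:bessel2}, use $\partial_z\partial_y\varphi=\mathrm{Id}+O(r)$. With a smooth cutoff in $z$, the Gram matrix of the exponentials is $O((1+\omega|y-y'|)^{-d-1})$. The grid in $y$ has mesh $r/\omega$, so its row sums are $O(r^{-d})$.
\end{proof}

For a tensor $\bt(\theta_1,\dots,\theta_4)$ and a vector $Y$, put
\[
\bt[Y]=\sum\bt\,Y(\theta_1)\overline{Y(\theta_2)}\,\overline{Y(\theta_3)}Y(\theta_4),\qquad
\mathcal M(\bt)=M^{-1}\,\E\int\bt[k(x,\cdot)]\rho\,d\m .
\]

\begin{lemma}\label{lem:moment}
Suppose that $\bt$ is supported on quadruples in the patch whose pairwise distances are at least $\lambda^{\eta-1}$. Then the localized data satisfy $\|\bt[Y]-\mathcal M(\bt)\|_{L^q}\le C_q\|\bt\|_2$ for every $q$. For the average over $K$ recordings, the bound is $C_qK^{-1/2}\|\bt\|_2$ up to a negligible multiple of $\|\bt\|_2$.
\end{lemma}

\begin{proof}
A joint cumulant of $m$ entries of $Y$ or $\overline Y$ is the sum of two terms. The signal term is $M^{1-m/2}\E\int\prod k\,\rho\,d\m$, with the corresponding conjugations. The noise term is bounded, and vanishes unless $m\ge2$ and all $m$ frequencies coincide.

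Take $q$ even. Expand the $q$-th absolute moment by the moment--cumulant formula, as a sum over partitions of the $4q$ indices of $q$ copies of $\bt$ or $\overline\bt$.

Consider first a block that lies within one copy. Its noise term vanishes, by separation. If it has four elements, it contributes exactly $\mathcal M(\bt)$ or its conjugate, and the centering removes all partitions with such a block. If it has one or three elements, or two of the same type, its phase has gradient at least $c\lambda$, because $|\nabla_xS_l|\ge c$. It is then negligible. If it has two elements of opposite types, it is negligible by \eqref{eq:gram}. All other factors are at most polynomial in $\lambda$. In particular, $\E\,\bt[Y]-\mathcal M(\bt)$ is a negligible multiple of $\|\bt\|_2$.

It remains to bound a partition in which every block meets two or more copies. Choose the signal or the noise term for each block. A signal block is an integral, over one variable $(x,b)$, of a tensor power of $k$. A noise block is a sum, over one variable $\theta$, of bounded multiples of tensor powers of a coordinate vector.

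In each block, select two indices that lie in different copies. At every other index, bound the vector by its norm. This is at most $CB\sqrt n$ for the signal and one for the noise. A signal block of size $m$ thus produces the factor
\[
CM^{1-m/2}n^{(m-2)/2}B^{m-2}=C\mu^{1-m/2}B^{m-2}\le CB^{m-2}.
\]
Assign the power of $B$ to one of its selected indices.

Let $F_i$ be the $\ell^2$ norm of the contraction of the $i$-th copy with its selected vectors, multiplied by the assigned powers of $B$. These vectors depend on distinct variables. Apply \eqref{eq:bessel1}, or Parseval's identity for the noise, in each variable in turn. This gives $\|F_i\|_{L^2}\le C\|\bt\|_2$. Every variable occurs in exactly two of the $F_i$. The generalized Cauchy--Schwarz inequality \cite{Fin} therefore gives
\[
\int\prod_iF_i\le\prod_i\|F_i\|_{L^2}\le C\|\bt\|_2^q .
\]
The last assertion follows from the Marcinkiewicz--Zygmund inequality.
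\end{proof}

\section{Proofs of Proposition \ref{prop:score} and Theorem \ref{thm:geom}}\label{app:geom}

We control (i) the fluctuations of the score, (ii) its mean at a wrong candidate, and (iii) its mean at a correct one. We then (iv) run the search and (v) chain the patches.

\paragraph{Part (i).} The score is $\bt[Y]$ for a tensor whose four frequencies are separated by at least $2r\tau\ge\lambda^{\eta-1}$. Its entries satisfy
\[
|\bt|\le CM(L/r)^{-3d}|\mathcal Y_1|^{-2}\Big|\int g\,e^{-i\omega(\varphi(z,y_1)-\varphi(z,y_2)-\varphi(z,y_3)+\varphi(z,y_4))}dz\Big| .
\]
At most $C|\mathcal Y_1|^2(L/r)^{3d}$ triples $(\theta_2,\theta_3,\theta_4)$ occur. For each of them, sum over $\theta_1$ by \eqref{eq:bessel2}. Since $|\mathcal Y_1|\asymp(\omega/L)^d$, we obtain
\begin{equation}\label{eq:tnorm}
\|\bt\|_2\le C\mu L^{-d/2}r^{-d}.
\end{equation}
There are polynomially many patches, levels and candidates. Apply Lemma \ref{lem:moment} with large $q$, Markov's inequality and a union bound. With probability at least $1-\lambda^{-2}$, all the scores satisfy
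\begin{equation}\label{eq:dev}
|Z-\mathcal M(\bt)|\le C\mu K^{-1/2}L^{-d/2}r^{-d-1}.
\end{equation}
For $L\ge L_0$ the right side is $O(r^{d-1})=o(1)$.

Change variables by $x=X_l(z')$. Then $\mathcal M(\bt)=\sum_l\mathcal M_l+O(\delta/\lambda)$, where
\begin{equation}\label{eq:mean}
\mathcal M_l=L^d\,\E\iint_{|z'|\le C_2}g(z)\rho_l(z')\,j_1\overline{j_2}\,dz'dz,\qquad
j_i=\frac1{|\mathcal Y_i|}\sum_{\nu\in\mathcal Y_i}f_{\nu+4\tau\be_1}\overline{f_\nu}.
\end{equation}
Here $\rho_l$ is $(2\pi)^{-d}\rho/|\det\partial_xT^l_{\theta_0}|$, evaluated at $X_l(z')$.

\paragraph{Part (ii).} We show that, for every candidate,
\begin{equation}\label{eq:wrong}
|\mathcal M_l|\le C\big(L\|\varphi-\varphi_l^\sharp\|\big)^{-1/(2\kappa)} .
\end{equation}
The coefficient vector in \eqref{eq:channel} has squared norm $O((L/r)^{-d})$. So \eqref{eq:bessel1} gives $L^d\int|f_\nu|^2dz'\le CB^2$, and hence
\begin{equation}\label{eq:L1}
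L^d\int|j_1|\,dz'\le CB^2 .
\end{equation}

We next bound $j_2$ pointwise. The polynomial $h\mapsto\omega E(\nu+\tau h)$ has gradient $L\nabla E(\nu+\tau h)$. Its largest nonconstant coefficient is therefore at least $cL|\nabla E(y)|$, for every $y$ in the cell $\nu+[0,8\tau)^d$. By (F2) and the trivial bound $|f_\nu|\le CB$,
\[
|f_\nu|\le CB\,(L|\nabla E(y)|)^{-1/(2\kappa)}
\]
for every such $y$. The cells with $\nu\in\mathcal Y_2$ tile a unit cube. Averaging over them and using (F3), we find
\[
|j_2|\le CB^2\,(L\|\nabla E\|)^{-1/(2\kappa)} .
\]

Now $\nabla E(0)=z'-z$, so $|z'-z|\le C\|\nabla E\|$. Moreover, $\nabla E$ differs from $\nabla_y(\varphi_l^\sharp-\varphi)(z,\cdot)$ by $O(|z'-z|)$. Hence
\[
\|\nabla_y(\varphi_l^\sharp-\varphi)(z,\cdot)\|\le C\|\nabla E\| .
\]
The left side does not depend on $z'$. One of the coefficients that define it is a polynomial in $z$ of norm at least $\|\varphi_l^\sharp-\varphi\|$. Integrate in $z'$ by \eqref{eq:L1} and then in $z$ by (F3). This proves \eqref{eq:wrong}.

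\paragraph{Part (iii).} Suppose that $L\|\varphi-\varphi_l^\sharp\|\le c_1\le1$, and put $z'=z+\zeta/L$. Then
\[
L\nabla E=\zeta+O(r|\zeta|+c_1),
\]
and all higher derivatives of $LE$ are $O(r|\zeta|+c_1)$. By (F1), $|f_\nu|\le C_mB(1+|\zeta|)^{-m}$.

Let $b^0=b_l(X_l(0),\theta_0)$ and $\hat w(\zeta)=\int w(h)e^{i\zeta\cdot h}dh$. The amplitude in \eqref{eq:response} is $b^0+O(rB)$. Consequently,
\[
f_{\nu+4\tau\be_1}\overline{f_\nu}=|b^0|^2e^{4i\be_1\cdot\zeta}|\hat w(\zeta)|^2+O\big(B^2(r+c_1)(1+|\zeta|)\big).
\]
The error is also $O(B^2(1+|\zeta|)^{-m})$. Taking the geometric mean of these two bounds and integrating gives
\[
\mathcal M_l=\rho_l(0)\,\E|b^0|^4\int g\int|\hat w|^4+O\big((r+c_1)^{1/2}\big).
\]
The main term is at least a known constant, which we call $4c_2$. Fix $c_1$ so small that $\operatorname{Re}\mathcal M_l\ge3c_2$ for large $\lambda$.

Every other branch is at distance at least $c$ from $\varphi$, so it contributes $o(1)$ by \eqref{eq:wrong}. With \eqref{eq:dev}, this proves (a). Conversely, if $\operatorname{Re}Z\ge c_2$, then $|\mathcal M_l|\ge c_2/(2\ell)$ for some $l$, and \eqref{eq:wrong} proves (b). \qed

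\paragraph{Part (iv).} Work on the event of Proposition \ref{prop:score}. By (a) and induction, at each level the algorithm keeps a candidate within $c_1/L$ of each $\varphi_l^\sharp$. By (b), it keeps only $O(1)$ candidates. It stops if this bound is ever exceeded.

At the first level, a coefficient of degree $j$ takes $O(1+L_0r^{j-2})$ values. Only the degrees $j<6$ contribute negative powers of $r$. Hence
\[
|\mathcal P_{L_0}|\le Cr^{-C(d)}(1+\mu^2/K)^C,
\]
where $C(d)$ does not depend on $\eta$ or $\kappa$. By (F1), the integral in \eqref{eq:score} can be replaced by a Riemann sum with $O(\omega^d)$ nodes, with negligible error. One score then costs $O(Kn^2)$ operations. For small $\eta$ this gives the stated operation count.

At the last level, the kept candidates form $\ell$ separated clusters. Choosing one member of each gives $\|\hat\varphi_l-\varphi_l^\sharp\|\le C/\omega$. The matrices $Q_l$ are Lipschitz and separated, and the graph of neighboring patches is connected. Matching nearest quadratic parts on neighboring patches therefore labels the branches consistently, up to one permutation.

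\paragraph{Part (v).} Fix a branch and drop its index. Suppose more generally that $\|\hat\varphi-\varphi^\sharp\|\le\Delta/\omega$ on every patch, where $\delta\le\Delta\le C$. Given $(p,\theta)$, choose a chain $\theta^0=\theta_*,\theta^1,\dots$ of patch centers, followed by the endpoint $\theta$. It can be taken to have $O(1/r)$ steps of length $O(r)$.

Start with $\hat p^0=p$. At step $i$, take a patch $(p_0,\theta^i)$ with a lift $p_0$ within $O(r)$ of $\hat p^i$. Put $z=(\hat p^i-p_0)/r$ and $y=(\theta^{i+1}-\theta^i)/r$. Set
\[
\hat p^{i+1}=p_0+r\nabla_y\hat\varphi(z,y),
\]
and add $rp_0\cdot y+r^2\hat\varphi(z,y)$ to a running sum. The final point is $\hat R$ and the final sum is $\hat\Phi$.

Let $x^i=T_{\theta^i}^{-1}(\hat p^i)$. With the exact local phase, the step would give $T_{\theta^{i+1}}(x^i)$ and the increment $S(x^i,\theta^{i+1})-S(x^i,\theta^i)$. Therefore $|x^{i+1}-x^i|\le Cr\Delta/\omega$, and so $|x^i-x^0|\le C\Delta/\omega$ for all $i$. The exact increment is $Cr$-Lipschitz in $x^i$, so each computed increment has error at most $Cr\Delta/\omega$. Summing,
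\begin{equation}\label{eq:chain}
|\hat R-R|+|\hat\Phi-\Phi|\le C\Delta/\omega .
\end{equation}
Taking $\Delta=C$ and $2\eta<\epsilon$ proves Theorem \ref{thm:geom}. \qed

\section{Proof of Theorem \ref{thm:kernel}}\label{app:kernel}

Fix a patch and a branch $l$, and let $\varphi=\hat\varphi_l$ be the output of Appendix \ref{app:geom}. Let $\alpha^\sharp$ be the Taylor polynomial of degree $\kappa$ of
\[
\alpha(z,y)=\log a_l(X_l(z),\theta_0+ry)+\tfrac14\log\big(\rho_l(z)\E|\gamma|^4\big).
\]
The remaining unknown is
\[
P_*=\alpha^\sharp+i\omega(\varphi_l^\sharp-\varphi).
\]
Consider the real vector space of complex polynomials of degree at most $\kappa$ whose imaginary parts have no terms of degree zero or one in $y$. Then $P_*$ lies in a fixed cube $\mathcal B$ of this space.

\paragraph{Part (i): the tests.} By compactness there is a finite set of unit vectors with the following property. For any $\ell-1$ matrices of unit norm, one vector in the set is mapped by each of them to a vector of length at least $c$. We know all the $Q_{l'}(p_0,\theta_0)$ up to $o(1)$. So we can choose $\be$ in this set with $|(Q_{l'}-Q_l)\be|\ge c$ for all $l'\ne l$.

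A \emph{test} consists of real smooth functions $g,w_1,\dots,w_4$. The function $g$ is supported in the unit ball, and $w_j$ in a ball of small fixed radius about $(j-1)\be$. Define $I_j$ by \eqref{eq:channel} with window $w_j(y)$ and $L=\omega$. Put
\[
Z=M(\omega/r)^d\int g\,I_1\overline{I_2}\,\overline{I_3}I_4\,dz,
\]
averaged over the recordings. The proofs of \eqref{eq:tnorm} and \eqref{eq:dev} apply. For any fixed finite family of tests they give
\[
|Z-\mathcal M(\bt)|\le Cr^{-2d-1}\delta .
\]
This holds simultaneously for all candidates at the last level, so the dependence of $\varphi$ on the data does no harm.

For a branch $l'\ne l$ and bounded $z'$, we have $\nabla E(y)=z'-z+(Q_{l'}-Q_l)y+o(1)$. By the choice of $\be$ and of the radius, this is bounded below on the support of $w_1$ or on that of $w_2$. By (F1), the other branches are negligible.

In branch $l$, put $z'=z+\zeta/\omega$. By (F1), the region $|\zeta|\ge1/r$ is negligible. Let $\chi_0$ be a smooth cutoff equal to one on the unit ball. Then $\mathcal M(\bt)=\mathcal G(P_*)+O(\delta/\lambda)$, where
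\begin{align*}
\mathcal G(P)&=\iint g(z)\chi_0(r\zeta)\,F_1\overline{F_2}\,\overline{F_3}F_4\,d\zeta\,dz,\\
F_j&=\int w_j(y)\,e^{P(z+\zeta/\omega,\,y)}\,e^{i\omega(\varphi(z+\zeta/\omega,\,y)-\varphi(z,y))}dy .
\end{align*}
The function $\mathcal G$ is known to the estimator.

\paragraph{Part (ii): stability.} The second exponent in $F_j$ is $i\zeta\cdot y+O(r|\zeta|)$. By (F1), $F_j$ and its derivatives in $P$ are $O((1+|\zeta|)^{-m})$. So, as $\lambda\to\infty$, the function $\mathcal G$ converges in $C^1(\mathcal B)$, uniformly in $\varphi\in\mathcal P$. By Fourier inversion in $\zeta$, the limit is
\[
\mathcal G_\infty(P)=(2\pi)^d\int g(z)\int_\Sigma\prod_jw_j(y_j)\,e^{\mathcal LP}\,dy_1dy_2dy_3\,dz .
\]
Here $\Sigma=\{y_1-y_2-y_3+y_4=0\}$ and
\[
\mathcal LP=P(z,y_1)+\overline{P(z,y_2)}+\overline{P(z,y_3)}+P(z,y_4).
\]

Suppose that $\mathcal LD$ is a purely imaginary constant on $\R^d\times\Sigma$. Taking all $y_j$ equal shows that $\operatorname{Re}D=0$ and that the constant is zero. The second differences of $\operatorname{Im}D$ in $y$ then vanish. So $\operatorname{Im}D$ is affine in $y$, and our normalization gives $D=0$.

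The point $(0,\be,2\be,3\be)$ lies in $\Sigma$, and products of test functions span a dense set of functions near it. If $\mathcal G_\infty(P)=\mathcal G_\infty(P')$ for every test, then $e^{\mathcal L(P-P')}=1$ on an open subset of $\R^d\times\Sigma$. By analyticity this holds everywhere, so $P=P'$. In the same way, if the derivative at $P$ in a direction $D$ vanishes for every test, then $\mathcal LD=0$ and $D=0$.

Consider the compact set of triples $(P,P',D)$ with $P,P'\in\mathcal B$, $\|D\|=1$ and $P-P'\in[0,\infty)D$. We have shown that at each triple, the continuous function
\[
\int_0^1d\mathcal G_\infty(P'+s(P-P'))[D]\,ds
\]
is nonzero for some test. Finitely many tests therefore suffice for all triples, and they do not depend on $\lambda$. From now on $\mathcal G$ and $Z$ denote the vectors formed from these tests. By $C^1$ convergence and the convexity of $\mathcal B$, for large $\lambda$,
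\begin{equation}\label{eq:bilip}
c\|P-P'\|\le|\mathcal G(P)-\mathcal G(P')|\le C\|P-P'\|\qquad(P,P'\in\mathcal B).
\end{equation}

\paragraph{Part (iii): the estimate.} Put $\Delta=r^{-2d-2}\delta$, so that $|Z-\mathcal G(P_*)|\le\Delta$. Use nets in $\mathcal B$ with mesh $s=1,\frac12,\frac14,\dots$, down to $\Delta$. At each mesh, keep the points with $|\mathcal G(P)-Z|\le Cs$ and refine around them. By \eqref{eq:bilip}, a net point nearest to $P_*$ is always kept, and all kept points are within $C's$ of $P_*$. After $O(\log\lambda)$ evaluations we have $\|\hat P-P_*\|\le C\Delta$.

The integrands in $\mathcal G$ have derivatives of order $m$ bounded by $O(r^{-m})$. So Riemann sums with mesh $r^2$ evaluate $\mathcal G$ with negligible error, in $r^{-C(d)}$ operations.

Apply \eqref{eq:chain} to the polynomials $\varphi+\omega^{-1}\operatorname{Im}\hat P$. Along the same chain, sum the increments $\operatorname{Re}\hat P(z,y)-\operatorname{Re}\hat P(z,0)$. Each estimates the corresponding increment of $\log a_l(x^0,\cdot)$ with error $O(\Delta)$. Altogether,
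\[
\lambda|\hat R-R|+|\hat\Lambda-\Lambda|\le Cr^{-2}\Delta=Cr^{-2d-4}\delta .
\]
For small $\eta$ this is the first assertion.

\paragraph{Part (iv): the operator norm.} Define $\hat\Lambda$ on one period in $p$, and extend it so that $\hat\Lambda-i\lambda p\cdot(\theta-\theta_*)$ is periodic, as it is for $\Lambda$. Convolve it in $p$ with a smooth compactly supported kernel of width $r$ and integral one, whose moments of orders $1,\dots,\kappa$ vanish. Call the result $\Lambda+\Xi$. Then $\Xi$ is periodic, and
\[
\sup_\theta\|\Xi(\cdot,\theta)\|_{C^{d+1}}\le Cr^{-3d-5}\delta+C\lambda r^\kappa\le Cr^{-3d-5}\delta .
\]
Let $\hat A$ have kernel $e^{\Lambda+\Xi}$, so that $\hat A-\tilde A$ has kernel $e^\Lambda(e^\Xi-1)$. Split $\Theta_0$ into finitely many sets of small diameter. On each of them the proof of \eqref{eq:bessel1} applies, and it uses only $d+1$ derivatives of the amplitude in $p$. It gives $\|\hat A-\tilde A\|\le Cr^{-3d-5}\delta\le\lambda^\epsilon\delta$ for small $\eta$. \qed

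\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Reduction to independent pixels.} The numbers $N_i$ of scatterers in the pixels are independent Poisson variables with mean $\bar\mu=M/N^d\asymp\mu$. The observed frequencies are distinct modulo $N$. So the noise can be written as a partial discrete Fourier transform of Gaussian noise on the pixels. It follows that $Y$ has the law of a fixed linear function of $e^{\lambda sH}X$, with $H$ and $X$ as follows.

The matrix $H$ multiplies the observed Fourier modes by $i|\theta|$ and annihilates the others. It is skew-Hermitian, and $\|H\|_F^2\le Cn$. The entries $X_i$ are independent. Given $N_i$, the entry $X_i$ is a circular complex Gaussian with variance
\[
V=\tfrac12(1+N_i/\bar\mu).
\]
Thus $V\ge\frac12$, $\E V=1$ and $\operatorname{Var}V=1/(4\bar\mu)$. It suffices to prove the theorem when $e^{\lambda sH}X$ itself is observed.

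\paragraph{One pixel.} The logarithm of the density of $X_i$ has gradient $-2x+2\varrho(x)$, where
\[
\varrho(x)=x\,\E[1-1/V\mid X_i=x].
\]
We claim that
\begin{equation}\label{eq:fisher}
\E|\varrho(X_i)|^2\le C\mu^{-2}.
\end{equation}
Since $|1-1/V|\le1$, we may assume that $\bar\mu$ is large. The event $\mathcal E=\{|V-1|\le0.1\}$ fails with probability at most $2e^{-c\bar\mu}$. Split the conditional expectation according to $\mathcal E$. By Jensen's inequality, the part outside $\mathcal E$ contributes at most $\E[V1_{\mathcal E^c}]\le Ce^{-c\bar\mu}$.

Given $V$, the variable $|X_i|^2$ has density $q_V(y)=V^{-1}e^{-y/V}$. Its unconditional density is at least $ce^{-y/0.9}$. The function $V\mapsto(1-1/V)q_V(y)$ vanishes at $V=1$. On $\mathcal E$, its first two derivatives are at most $C(1+y)^2e^{-y/1.1}$. Also $\E[(V-1)1_{\mathcal E}]=O(e^{-c\bar\mu})$. Taylor's formula gives
\[
\big|\E[(1-1/V)q_V(y)1_{\mathcal E}]\big|\le C\bar\mu^{-1}(1+y)^2e^{-y/1.1}.
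\]
The part on $\mathcal E$ therefore contributes at most
\[
C\bar\mu^{-2}\int_0^\infty y(1+y)^4e^{-2y/1.1+y/0.9}\,dy\le C\bar\mu^{-2}.
\]
This proves \eqref{eq:fisher}.

\paragraph{Large $\delta$.} By the Gaussian logarithmic Sobolev inequality \cite{Gross} and \eqref{eq:fisher}, one pixel has relative entropy $O(\mu^{-2})$ with respect to the standard complex Gaussian. For $K$ recordings the total is $O(Kn/\mu^2)=O(\delta^{-2})$. The Gaussian law is invariant under $e^{\lambda sH}$. If $\delta$ exceeds a large constant, Pinsker's inequality shows that the laws for $s=0$ and $s=1$ are within $1/4$ in total variation.

\paragraph{Bounded $\delta$.} The laws form an orbit of a unitary group, so their Fisher information in the parameter $\lambda s$ is constant. Since $\operatorname{Re}\langle X,HX\rangle=0$, the score of one recording at $s=0$ is
\[
-2\operatorname{Re}\sum_{i,j}\overline{\varrho(X_i)}H_{ij}X_j .
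\]
The diagonal terms are purely imaginary and drop out. By circular symmetry, the terms for distinct ordered pairs $i\ne j$ are orthogonal. So $K$ recordings have Fisher information at most
\[
4K\|H\|_F^2\,\E|\varrho(X_1)|^2\,\E|X_1|^2\le C\delta^{-2}.
\]
The Hellinger distance between the laws at $0$ and $s$ is therefore at most $C\lambda s/\delta$. For $s=c\delta/\lambda$ with $c$ small, their total variation distance is at most $1/4$.

\paragraph{Conclusion.} In this model,
\[
\Phi(p,\theta)=p\cdot(\theta-\theta_*)+s\big(|\theta|-\theta\cdot\theta_*/|\theta_*|\big).
\]
The values of $R$ at the parameters $0$ and $s$ thus differ by at least $cs$ in supremum norm, and so do those of $\Lambda/\lambda$. When the two laws are within $1/4$ in total variation, every estimator errs by half this amount under one of them, with probability at least $3/8$. \qed

\section{Proof of Corollary \ref{cor:speed}}\label{app:speed}

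\paragraph{The two half-waves.} The kernel of the measurement is the value at $(t,x)$ of the solution of the transposed wave equation with data $(e^{i\xi\cdot x},0)$. For small $t$, the WKB construction \cite{Lax} writes it as $\sum_\pm a_\pm e^{iS_\pm(x,\xi)}$ plus a negligible remainder. The phases are homogeneous of degree one in $\xi$ and solve
\[
\partial_tS_\pm=\pm\sigma|\nabla_xS_\pm|,\qquad S_\pm|_{t=0}=x\cdot\xi .
\]
The $a_\pm$ are symbols of order zero with positive principal parts. The remainder changes our statistics negligibly.

We have $S_\pm=x\cdot\theta\pm t\sigma(x)|\theta|+O(t^2)$ in every $C^m$. In particular,
\[
T^+_\theta-T^-_\theta=2t\sigma\frac\theta{|\theta|}+O(t^2),\qquad
Q_\pm=\pm\frac{t\sigma}{|\theta|}\Big(\mathrm{Id}-\frac{\theta\theta^\top}{|\theta|^2}\Big)+O(t^2).
\]
So Assumption \ref{as:geom} holds for small fixed $t$, and the sign of $\operatorname{tr}Q$ identifies the branch.

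Including $\lambda^{-1}\arg a_\pm$ in the phases changes them by $O(\lambda^{-2})$ in every $C^m$. For any small $\epsilon'>0$, Theorem \ref{thm:kernel} therefore estimates the map $R_+$ of $S_+$ with error at most $\Delta=C\lambda^{\epsilon'-1}(\delta+\lambda^{-1})$. Let $\hat\sigma$ be any member of $\mathcal C$ whose map $R_+$ is within $\Delta$ of the estimate. Since $\Delta\ge\lambda^{-2}$, the corollary follows from the next lemma by taking $\epsilon'$ small.

\begin{lemma}
Let $\sigma,\sigma'\in\mathcal C$, and suppose that their maps $R_+$ differ by at most $\Delta$, where $\Delta$ is small. Then $\|\sigma-\sigma'\|_\infty\le C\Delta^{1-\epsilon'}$ for every $\epsilon'>0$.
\end{lemma}

\begin{proof}
Let $D$ and $D'$ be the travel time distances on $\R^d$. Choose $t_0$ so that $4t$ is below the injectivity radius and geodesic balls of radius $t$ are convex in the Euclidean sense. By the eikonal equation,
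\[
S_+(x,\theta)=\max\{y\cdot\theta:D(x,y)\le t\}.
\]
By homogeneity, this support function equals $\theta\cdot R_+(p,\theta)$, where $p=T^+_{\theta_*}(x)$. The annulus $\Theta_0$ contains all directions. So every ball of radius $t$ for one metric is within Hausdorff distance $C\Delta$ of such a ball for the other.

Two points are at distance at most $2t$ exactly when they lie in a common ball of radius $t$. Therefore
\begin{equation}\label{eq:balls}
D\le2t\ \Longrightarrow\ D'\le2t+C\Delta,\qquad D'\le2t\ \Longrightarrow\ D\le2t+C\Delta .
\end{equation}
Let $\mathcal Z=\{(y,y'):D(y,y')=2t\}$. Suppose that $D'(y,y')=2t-s$ at a point of $\mathcal Z$, with $s>0$. Prolong the $D$-geodesic from $y$ past $y'$ by the length $\min(t,cs)$. For small $c$, the new pair still has $D'\le2t$. Then \eqref{eq:balls} gives $s\le C\Delta$. Hence $|D'-2t|\le C\Delta$ on $\mathcal Z$.

The hypersurface $\mathcal Z$ is smooth and compact modulo periods, and $D'$ has bounded derivatives of every order near it. By interpolation between $C^0$ and $C^m$, the gradient of $D'$ along $\mathcal Z$ is $O(\Delta^{1-\epsilon'})$. So on $\mathcal Z$ there is a scalar function $\beta$ with
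\[
(\nabla_yD',\nabla_{y'}D')=\beta\,(\nabla_yD,\nabla_{y'}D)+O(\Delta^{1-\epsilon'}).
\]
We have $|\nabla_yD|=1/\sigma(y)$ and $|\nabla_{y'}D|=1/\sigma(y')$, and likewise for $D'$. The ratio $q=\sigma/\sigma'$ therefore equals $|\beta|+O(\Delta^{1-\epsilon'})$ at both $y$ and $y'$. Thus
\[
|q(y)-q(y')|\le C\Delta^{1-\epsilon'}\qquad\text{whenever }D(y,y')=2t .
\]

Now let $D(y_1,y_2)\le t$. On the sphere of radius $2t$ about $y_1$, the function $D(\cdot,y_2)$ takes the values $2t\pm D(y_1,y_2)$. This sphere is connected because $d\ge2$, so some point is at distance $2t$ from both $y_1$ and $y_2$. Hence $|q(y_1)-q(y_2)|\le C\Delta^{1-\epsilon'}$.

Any two points of $\T$ are joined by a bounded number of such steps. So $q$ is within $C\Delta^{1-\epsilon'}$ of a constant $\bar q$, and $D'=(\bar q+O(\Delta^{1-\epsilon'}))D$. Evaluating this on $\mathcal Z$ gives $\bar q=1+O(\Delta^{1-\epsilon'})$.
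\end{proof}

\end{document}
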